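\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\operatorname{He}}

\title{The computational separation between two-layer neural networks\\ and linear methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
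\maketitle

\begin{abstract}
Kolmogorov widths show that two-layer neural networks approximate high-dimensional functions far better than any fixed features. We determine how much of this advantage survives when the network has to be found in polynomial time. The targets are all networks with bounded outer weights, of any width and with any signs and biases. The inputs are Gaussian or spherical, and the labels have noise of constant variance. With $d^k$ fixed features, the squared error is at least of order $k^{-3/2}$ for ReLU networks and $k^{-1/2}$ for sigmoidal networks. We give a training algorithm that runs in time $2^{\poly(k)}d^{O(k)}$ and attains $k^{-3}$ and $k^{-2}$, respectively, up to logarithmic factors in $k$. We also prove that no statistical query algorithm attains better rates. Thus, at a fixed accuracy $\varepsilon$, adaptivity lowers the exponent of $d$ from $\varepsilon^{-4/3}$ to $\widetilde\Theta(\varepsilon^{-2/3})$ for ReLU networks, and from $\varepsilon^{-4}$ to $\widetilde\Theta(\varepsilon^{-1})$ for sigmoidal networks. The main step is a dimension-free structure theorem: if neither a network nor its square has a low-degree component, then the network is nearly constant. Its proof adapts the solution of Tarski's plank problem.
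\end{abstract}

\noindent\textbf{Keywords:} two-layer neural network, Kolmogorov width, feature learning, statistical query, plank problem

\section{Introduction}

The usual explanation of why neural networks outperform linear methods is that their features adapt to the target. For two-layer networks, this explanation has been made quantitative through the Kolmogorov width \citep{barron,wulong,siegelxu}. However, a width bound only says that good adaptive features exist. In this paper, we ask how much of the separation can be realized by an efficient algorithm.

Let $\sigma$ be the step function $1_{t>0}$ (the case $\alpha=0$) or the ReLU $\max(0,t)$ (the case $\alpha=1$). Denote by $\cN$ the class of functions
\begin{equation}\label{eq:class}
f(x)=c+\EE_{(a,w,b)\sim\pi}\big[a\,\sigma(w^Tx+b)\big],
\end{equation}
where $c\in\RR$ and $\pi$ is a probability measure on $[-1,1]\times\bS^{d-1}\times\RR$ with $\EE_\pi|b|<\infty$. It contains every finite network $\sum_ja_j\sigma(w_j^Tx+b_j)$ with $\sum_j|a_j|\le1$ and $\|w_j\|\le1$. Since the logistic sigmoid is a mixture of steps, the case $\alpha=0$ contains the corresponding sigmoid networks with arbitrarily large inner weights.

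The input distribution $\rho$ is either $N(0,I_d)$ or the uniform distribution on $\sqrt d\,\bS^{d-1}$. Up to rescaling, the latter is the setting of \citet{wulong} with inner weights of norm $r\sim\sqrt d$, for which the pre-activations have unit variance. We compare two quantities at the same budget $m=d^k$:
\begin{enumerate}
\item[(1)] The error of the best $m$ fixed features, that is, the Kolmogorov width
\[
\omega_m(\cN)=\inf_{\phi_1,\dots,\phi_m}\ \sup_{f\in\cN}\ \inf_{c_1,\dots,c_m}\Big\|f-\sum_{j=1}^mc_j\phi_j\Big\|_{L^2(\rho)}^2 .
\]
\item[(2)] The worst-case squared error of the best algorithm that sees noisy samples of $f\in\cN$ and runs in time polynomial in $m$.
\end{enumerate}

The first quantity is well understood. \citet{wulong} bound it by the spectral tail of a kernel, and this approach gives $\omega_{d^k}(\cN)\gtrsim k^{-\alpha-1/2}$ for large $d$. On the other hand, $m$ adaptive neurons give the error $O(1/m)$ \citep{barron}. The second quantity has remained open. To our knowledge, the best published guarantee that covers all of $\cN$ comes from polynomial regression, which is itself a linear method.

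\subsection{Overview of our contributions}

We show that the second quantity is of order $k^{-\alpha-2}$, up to logarithmic factors in $k$, in the statistical query (SQ) model.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives an algorithm that runs in time $2^{\poly(k)}d^{O(k)}$ and returns a two-layer network $h\in\cN$ of width $O(k^3)$ such that
\[
\|h-f\|^2_{L^2(\rho)}\lesssim k^{-\alpha-2}\log^{\alpha+1}k .
\]
No condition is placed on the width, signs, biases, or conditioning of the target.
\item Theorem~\ref{thm:lower} shows that $d^k$ statistical queries of tolerance $d^{-k}$ cannot give an error below a constant multiple of $k^{-\alpha-2}$. Our algorithm can be run in this model.
\end{itemize}
For both activations, efficient feature learning therefore beats the width bound by a factor of $k^{3/2}$, up to logarithms, and by no more. The table lists the resulting exponent of $d$ needed for $\|h-f\|_{L^2(\rho)}\le\varepsilon$ when $\varepsilon$ is fixed and $d\to\infty$.

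\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & any linear method & our algorithm & any SQ algorithm\\
\hline
step & $\Omega(\varepsilon^{-4})$ & $\widetilde O(\varepsilon^{-1})$ & $\Omega(\varepsilon^{-1})$\\
ReLU & $\Omega(\varepsilon^{-4/3})$ & $\widetilde O(\varepsilon^{-2/3})$ & $\Omega(\varepsilon^{-2/3})$\\
\hline
\end{tabular}
\end{center}

The core of the paper is Proposition~\ref{pro:structure}. It says that if the Hermite components of degrees $1$ to $O(k)$ of both $f$ and $f^2$ are negligible, then $\Var f=\widetilde O(k^{-\alpha-2})$. Two facts are behind it.
\begin{itemize}
\item These components determine the \emph{local} variance of $f$, at a scale of about $k^{-1/2}$, around every point of a ball of radius $\sqrt k$. If they vanish, every such local variance is close to the global one. This holds in any dimension, because $f^2$ is a mixture of functions of only two variables.
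\item The kinks of a network cannot be heavy throughout that ball. In one dimension, this is the pigeonhole principle applied to $k$ intervals of length $k^{-1/2}$. In high dimensions, it is a weighted plank problem, and we show that the one-dimensional answer remains valid.
\end{itemize}

\subsection{Other related work}

\paragraph*{Lower bounds for linear methods}
The spectral bound on widths goes back to \citet{ismagilov}. For single neurons, see also \citet{yehudai}, \citet{kamath}, and \citet{ghorbani}. Proposition~\ref{pro:linear} is a standard consequence of this approach, included for comparison. \citet{barzilai} recently gave a distribution-free separation between learned and fixed features for a different class.

\paragraph*{Learning two-layer networks}
Faster algorithms are known for subclasses of $\cN$. These include ReLU networks of bounded width without biases \citep{ckm,chennarayanan} and networks with positive outer weights \citep{ddwz,zheng}. For \emph{agnostic} learning, \citet{dkpz} prove the SQ lower bounds $d^{\Omega(1/\varepsilon)}$ for one ReLU and $d^{\Omega(1/\varepsilon^2)}$ for one halfspace. Our exponents are smaller, so some assumption on the labels is essential.

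\paragraph*{Multi-index models}
Growing a subspace by means of conditional moments is due to \citet{ckm} and \citet{dikz,dikr}. The last paper relates the SQ complexity of a multi-index model to the order of its first informative conditional moment. We follow this scheme. Our contribution is to determine that order for $\cN$, whose members need not depend on few directions. Random contractions of tensors, which we use to extract directions, are a standard tool \citep{bks}.

\paragraph*{Planks and moment matching}
The proof of Lemma~\ref{lem:plank} is a smooth version of the maximization argument of \citet{bang}, and its use of a matrix square root is inspired by \citet{ball}. The lower bound uses the hidden-direction method of \citet{dks}. For $\alpha=0$, a suitable piecewise constant function already appears in \citet{dkz}. \citet{damian} construct smooth functions all of whose level sets match Gaussian moments. For $\alpha=1$, we need such a function with the optimal network norm, which is provided by Lemma~\ref{lem:hard}.

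\section{Preliminaries}

\paragraph*{Notation.}
We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\sim Y$ if $X\lesssim Y\lesssim X$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $k$ or $1/\varepsilon$, and never of $d$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix. For functions, $\|\cdot\|_p$ is the $L^p$ norm. The orthogonal projection onto a subspace $U$ is $P_U$. Running times count arithmetic operations on real numbers. Throughout,
\[
\varepsilon_k^2=k^{-\alpha-2}\log^{\alpha+1}k .
\]

\subsection{Hermite expansions and single neurons}

Let $\He_\beta$ be the Hermite polynomials. For a standard Gaussian vector $x$, we have $\|\He_\beta\|_2^2=\beta!$ and
\begin{equation}\label{eq:hermite}
\EE\big[\He_\beta(x)e^{\ii\lambda^Tx}\big]=(\ii\lambda)^\beta e^{-\lambda^T\lambda/2}.
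\end{equation}
The degree-$j$ component of a function $g$ is described by a symmetric tensor $\sT_jg$ of order $j$, normalized so that $\|\sT_jg\|$ is the $L^2$ norm of that component. The corresponding tensor of $\EE[g\mid P_Ux]$ is $P_U^{\otimes j}\sT_jg$. If univariate functions $F,F'$ are orthogonal to the polynomials of degree less than $j$, then Mehler's formula gives, for unit vectors $w,w'$,
\begin{equation}\label{eq:mehler}
\big|\EE[F(w^Tx)F'(w'^Tx)]\big|\le|w^Tw'|^j\,\|F\|_2\|F'\|_2 .
\end{equation}

Let $G\sim N(0,1)$. For both activations and every $b$,
\begin{equation}\label{eq:growth}
|\sigma(t+b)-\EE\sigma(G+b)|\le1+|t|,\qquad \Var\sigma(G+b)\le1 .
\end{equation}
Hence $\Var f\le1$ and $\|f-\EE f\|_8\lesssim1$ for $f\in\cN$ under the Gaussian measure. Moreover, for any random variable $\Delta$, possibly dependent on $G$,
\begin{equation}\label{eq:perturb}
\|\Delta\|_4\le\zeta\le1\quad\Longrightarrow\quad\|\sigma(G+b+\Delta)-\sigma(G+b)\|_4\le2\zeta^{1/6}.
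\end{equation}
This is clear for the ReLU. For the step function, the two values differ with probability at most $\PP(|G+b|\le t)+\PP(|\Delta|\ge t)\le t+\zeta^2/t^2$, and we take $t=\zeta^{2/3}$.

\subsection{The learning model}

\begin{assumption}\label{as:noise}
The samples are independent copies of $(x,y)$, where $x\sim\rho$, $y=f(x)+\xi$, and $f\in\cN$. The noise satisfies $\EE[\xi\mid x]=0$, $\EE[\xi^2\mid x]=\varsigma^2$, and $\EE[\xi^4\mid x]\le3$, for an unknown constant $\varsigma\ge0$.
\end{assumption}

Noiseless labels and standard Gaussian noise are both covered. A \emph{statistical query} of tolerance $\tau$ is a function $\phi(x,y)$ with values in $[-1,1]$, and it may be answered by any number within $\tau$ of $\EE\phi(x,y)$ \citep{kearns}.

\section{A general result}\label{sec:general}

In this section, $x$ is a standard Gaussian vector of arbitrary dimension, and $k$ is an integer larger than a suitable absolute constant. Fix $f\in\cN$ with a representation \eqref{eq:class}, and define
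\[
\Sigma=\EE_\pi\big[|a|\,ww^T\big].
\]
Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $k^{-5}$. Since $\tr\Sigma\le1$, we have $\dim U\le k^5$.

\begin{proposition}[Low-degree moments detect every large network]\label{pro:structure}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that $|\EE f|\le k$ and
\[
\|P_U^{\otimes j}\sT_j(f^i)\|\le k^{-21j}\qquad\text{for } i=1,2 \text{ and } 1\le j\le17k .
\]
Then $\Var f\le C_0\varepsilon_k^2$.
\end{proposition}

The proof compares the standard Gaussian with Gaussians that are narrow along $U$. Let
\[
\delta^2=\frac{80\log k}{k},\qquad S=\delta P_U+P_{U^\perp},\qquad \nu_v=N(v,S^2).
\]
The first lemma says that functions of two variables cannot distinguish $\nu_v$ from a signed measure with a low-degree polynomial density.

\begin{lemma}\label{lem:transfer}
Let $v\in U$ and $\|v\|\le\sqrt k$. There is a polynomial $Q=1+Q_1+\dots+Q_{17k}$ of $P_Ux$, with Hermite components satisfying $\|Q_j\|_2\lesssim k^{4j}$, such that the following holds. If $\dim W\le2$, and $g$ is a function of $P_Wx$ with $|g(x)|\le(1+\|P_Wx\|)^2$, then
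\[
\big|\EE_{\nu_v}g-\EE[Qg]\big|\lesssim k^{-15}.
\]
\end{lemma}

The proof is a Taylor approximation of the Fourier transform of $\nu_v$ and is given in Appendix~\ref{app:transfer}. The second lemma finds a point around which $f$ is nearly affine.

\begin{lemma}\label{lem:plank}
There is $v\in U$ with $\|v\|\le\sqrt k/2$ such that the distance in $L^2(\nu_v)$ from $f$ to the affine functions is $O(\varepsilon_k)$.
\end{lemma}

\begin{proof}
For a neuron $(a,w,b)$, put $s=\|Sw\|\in[\delta,1]$, $\hat w=Sw/s$, and $\ell=w^Tv+b$. At the point $v+Sx$, this neuron equals $\sigma(\ell+s\hat w^Tx)$. Subtract the affine piece of $\sigma$ that is in force at $\ell$. What remains has $L^2$ norm
\[
s^\alpha\|\sigma(G-|\ell|/s)\|_2\le s^\alpha e^{-\ell^2/(4s^2)}=:\beta .
\]
So the part of the neuron with Hermite degree at least two has norm at most $\beta$. By \eqref{eq:mehler} with $j=2$, the distance $D(v)$ from $f$ to the affine functions satisfies
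\[
D(v)^2\le\EE_{\pi\otimes\pi}\big[|a||a'|\beta\beta'(\hat w^T\hat w')^2\big]=\big\|\EE_\pi[|a|\beta\hat w\hat w^T]\big\|_F^2 .
\]
The Frobenius norm is monotone on positive semidefinite matrices, and $s^{\alpha-1}\le\delta^{\alpha-1}$. Therefore,
\begin{equation}\label{eq:DH}
D(v)\le\delta^{\alpha-1}\|SH(v)S\|_F,\qquad H(v)=\EE_\pi\big[|a|\,s^{-1}e^{-\ell^2/(4s^2)}ww^T\big].
\end{equation}

The matrix $H(v)$ is a Hessian. Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi''(t)=e^{-t^2/4}$, so that $|\varphi'|\le\sqrt\pi$. Then $H=\nabla^2\Phi$ for the Lipschitz function
\[
\Phi(v)=\EE_\pi\big[|a|\,s\,\varphi((w^Tv+b)/s)\big].
\]
Choose $v$ to maximize
\[
\Phi(v)-\frac{2}{\sqrt k}\,v^T\Sigma^{1/2}v\qquad\text{over } v\in U .
\]
A maximizer exists because $\Sigma$ is positive definite on $U$. The first-order condition reads $v=\frac{\sqrt k}{4}\Sigma^{-1/2}P_U\nabla\Phi(v)$. For a unit vector $e\in U$, the Cauchy--Schwarz inequality gives
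\[
|(\Sigma^{-1/2}e)^T\nabla\Phi(v)|\le\sqrt\pi\,\EE_\pi\big[|a|\,|w^T\Sigma^{-1/2}e|\big]\le\sqrt\pi .
\]
Hence $\|v\|\le\sqrt{\pi k}/4\le\sqrt k/2$. The second-order condition gives $P_UH(v)P_U\preceq4k^{-1/2}\Sigma^{1/2}$, and thus
\[
\|P_UH(v)P_U\|_F\le4k^{-1/2}\sqrt{\tr\Sigma}\le4k^{-1/2}.
\]
On $U^\perp$, we use $H(v)\preceq\Sigma/\delta$ and $\|P_{U^\perp}\Sigma P_{U^\perp}\|_F\le k^{-5/2}$. Every positive semidefinite $H$ satisfies $H\preceq2P_UHP_U+2P_{U^\perp}HP_{U^\perp}$. Substituting into \eqref{eq:DH} and using $\delta^{-2}\le k$, we obtain
\[
D(v)\le8\delta^{\alpha+1}k^{-1/2}+2\delta^{\alpha-2}k^{-5/2}\lesssim\varepsilon_k .\qedhere
\]
\end{proof}

\paragraph*{Proof of Proposition \ref{pro:structure}}
Let $\bar f=f-\EE f$ and $g\in\{\bar f,\bar f^2\}$. Since $|\EE f|\le k$, the assumption gives $\|P_U^{\otimes j}\sT_jg\|\le3k^{-20j}$ for $1\le j\le17k$. By \eqref{eq:growth}, $g$ is an average of functions to which Lemma~\ref{lem:transfer} applies. Thus, for all $v\in U$ with $\|v\|\le\sqrt k$,
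\begin{equation}\label{eq:flat}
|\EE_{\nu_v}g-\EE g|\lesssim k^{-15}+\sum_{j\ge1}k^{4j}k^{-20j}\lesssim k^{-15}.
\end{equation}
Now take $v$ from Lemma~\ref{lem:plank}, and let $M(u)=\EE\bar f(u+Sx)$. The Hermite expansion of $x\mapsto\bar f(v+Sx)$ gives
\begin{equation}\label{eq:local}
\EE_{\nu_v}\bar f^2=M(v)^2+\|S\nabla M(v)\|^2+D(v)^2 .
\end{equation}
For $s\in[\delta,1]$, the first and second derivatives of $t\mapsto\EE\sigma(t+sG)$ are bounded by $\delta^{-1}$ and $\delta^{-2}$, respectively. The first bound and the Cauchy--Schwarz inequality give $\|P_{U^\perp}\nabla M\|\le\delta^{-1}k^{-5/2}\le k^{-2}$. The second shows that the Hessian of $M$ has operator norm at most $k$. By \eqref{eq:flat}, $|M|\lesssim k^{-15}$ on the ball of radius $\sqrt k$ in $U$. A difference quotient with step $k^{-8}$ then yields $\|P_U\nabla M(v)\|\lesssim k^{-7}$. So the right-hand side of \eqref{eq:local} is $O(\varepsilon_k^2)$. Applying \eqref{eq:flat} with $g=\bar f^2$ gives $\Var f\lesssim\varepsilon_k^2$. \qed

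\section{Learning two-layer neural networks}\label{sec:learning}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all integers $k\ge2$. Let $\rho$ be Gaussian, or let $\rho$ be spherical and $d\ge k^{Ck}$. Under Assumption~\ref{as:noise}, there is an algorithm that uses at most $2^{k^C}d^{Ck}$ samples and operations and, with probability at least $0.9$, returns a network $h\in\cN$ of width at most $Ck^3$ such that
\[
\|h-f\|^2_{L^2(\rho)}\le C\,\frac{\log^{\alpha+1}k}{k^{\alpha+2}} .
\]
If $|\EE f|\le1$, the samples can be replaced by $2^{k^C}d^{Ck}$ statistical queries of tolerance $2^{-k^C}d^{-Ck}$.
\end{theorem}

Proposition~\ref{pro:structure} supplies a tensor whose component in $U^{\otimes j}$ may be exponentially small in $j$. The next lemma extracts from it a vector whose component in $U$ is only polynomially small. Its proof is in Appendix~\ref{app:contraction}.

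\begin{lemma}\label{lem:contraction}
Let $T\ne0$ be a symmetric tensor of order $j\ge1$, and let $U$ be a subspace with $\|P_U^{\otimes j}T\|\ge\theta^j\|T\|$ for some $\theta\in(0,1/2]$. Let $Y=T(g_1,\dots,g_{j-1},\cdot)$, where the $g_l$ are independent standard Gaussian vectors. Then, for an absolute constant $C$,
\[
\PP\Big\{\|P_UY\|^2>\frac{\theta^4}{8}\|Y\|^2\Big\}\ge\exp\big(-Cj\,\theta^{-8}\dim U\big).
\]
\end{lemma}

\subsection{The algorithm}

We first treat Gaussian inputs. We may assume that $k$ exceeds a large constant. After subtracting an estimate of $\EE y$ from the labels, we may also assume that $\|f\|_8\lesssim1$. Set
\[
K=17k,\qquad\eta=k^{-22K},\qquad\zeta=\eta^7,\qquad n=k^{103}.
\]

Let $V$ be a subspace of dimension at most $n$, and write $x=(z,x')\in V\times V^\perp$. Divide the box $[-k,k]^{\dim V}\subset V$ into $2^{\poly(k)}$ cubes of diameter at most $\zeta$. Let $\cH_V$ be the span of the functions $1_B(z)\He_\beta(x')$, where $B$ is one of the cubes and $|\beta|\le K$. Let $\cF_V$ be a $k^{-2}$-net, in $L^2$, of the networks
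\begin{equation}\label{eq:candidates}
c+k^{-3}\sum_{l=1}^{k^3}a_l\sigma(w_l^Tx+b_l),\qquad |a_l|\le1,\quad w_l\in V\cap\bS^{d-1},\quad|b_l|\le k,\quad|c|\le2k .
\end{equation}
(For $V=\{0\}$, only the constants remain.) By \eqref{eq:perturb}, rounding the parameters gives such a net of size $2^{\poly(k)}$.

One \emph{run} starts from $V=\{0\}$ and repeats the following steps $n$ times.
\begin{itemize}
\item Add $\cF_V$ to a list of candidates.
\item For $i=1,2$, use fresh samples to estimate the projection of $\EE[y^i\mid x]$ onto $\cH_V$ to $L^2$ accuracy $\eta/4$. Let $\widehat T_{i,j}(z)$ be the Hermite tensor of order $j$ of this estimate, viewed as a function of $x'$.
\item Draw a standard Gaussian $z\in V$, and draw $i\in\{1,2\}$ and $j\in\{1,\dots,K\}$ uniformly. Contract $\widehat T_{i,j}(z)$ as in Lemma~\ref{lem:contraction} to obtain $Y\in V^\perp$, and replace $V$ by $V+\RR Y$.
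\end{itemize}
The algorithm performs $2^{\poly(k)}$ independent runs. It returns the candidate with the smallest squared loss on a fresh sample.

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph*{Conditioning on $V$.}
Write $w_\perp=P_{V^\perp}w$. In every neuron with $\|w_\perp\|\le\zeta$, replace $w$ by $P_Vw$, and call the resulting function $\tilde f$. By \eqref{eq:perturb}, $\|f-\tilde f\|_4\le2\zeta^{1/6}$. For fixed $z$, the function $f_z=\tilde f(z,\cdot)$ has the form \eqref{eq:class} on $V^\perp$. Its nonconstant neurons have outer weights $a\|w_\perp\|^\alpha$ and inner weights $w_\perp/\|w_\perp\|$. The associated matrix
\[
\Sigma_V=\EE_\pi\big[|a|\,\|w_\perp\|^{\alpha-2}\,w_\perp w_\perp^T\,1_{\|w_\perp\|>\zeta}\big]
\]
does not depend on $z$, and neither does the corresponding subspace $U\subset V^\perp$ of Section~\ref{sec:general}. We call $V$ \emph{good} if $\EE_z\Var f_z\le2C_0\varepsilon_k^2$.

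\paragraph*{The estimates.}
The space $\cH_V$ has an explicit orthonormal basis of size $2^{\poly(k)}d^{O(k)}$. For each basis function $\phi$, the variance of $y^i\phi(x)$ is at most $2^{\poly(k)}d^{O(1)}$, by \eqref{eq:growth} and Assumption~\ref{as:noise}. So empirical coefficients from $2^{\poly(k)}d^{O(k)}$ samples reach the required accuracy with probability at least $1/2$. We claim that, in this event,
\begin{equation}\label{eq:estimate}
\EE_z\sum_{i=1}^2\sum_{j=1}^K\big\|\widehat T_{i,j}(z)-\sT_j(f_z^i)\big\|^2\le\eta^2 .
\end{equation}
Indeed, $\EE[y^i\mid x]=f^i+(i-1)\varsigma^2$. Define $g_i$ by moving $z$ to the center of its cube in this expression, and set $g_i=0$ outside the box. The box has probability at least $1-2ne^{-k^2/2}$. Together with \eqref{eq:perturb}, this shows that $\EE[y^i\mid x]$, $g_i$, and $\tilde f^i+(i-1)\varsigma^2$ are within $O(\zeta^{1/6})\le\eta/8$ of one another in $L^2$. The projection of $g_i$ onto $\cH_V$ is simply its Hermite truncation in $x'$ at degree $K$. Both operations are contractions, and constants do not affect tensors of order $j\ge1$. This proves \eqref{eq:estimate}.

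\paragraph*{One step makes progress.}
Suppose that $V$ is not good and that \eqref{eq:estimate} holds. Since $\Var f_z\le1$, we have $\Var f_z>C_0\varepsilon_k^2$ with probability at least $C_0\varepsilon_k^2\ge k^{-3}$ over $z$. By Markov's inequality, outside an event of probability $O(k^{-4})$,
\[
|\EE f_z|\le k,\qquad\|\widehat T_{i,j}(z)\|\le k^2,\qquad\|\widehat T_{i,j}(z)-\sT_j(f_z^i)\|\le k^2\eta\qquad\text{for all } i,j .
\]
Apply Proposition~\ref{pro:structure} to $f_z$. With probability at least $k^{-3}/2$, there are $i,j$ such that
\[
\|P_U^{\otimes j}\widehat T_{i,j}(z)\|\ge\tfrac12k^{-21j}\ge k^{-24j}\|\widehat T_{i,j}(z)\| .
\]
The algorithm draws this pair with probability $1/(2K)$. We then use Lemma~\ref{lem:contraction} with $\theta=k^{-24}$ and $\dim U\le k^5$. Altogether, conditionally on the past and with probability at least $2^{-\poly(k)}$, the step produces $Y\neq0$ such that $u=Y/\|Y\|$ satisfies
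\begin{equation}\label{eq:progress}
u^T\Sigma_Vu\ge k^{-5}\|P_Uu\|^2\ge k^{-101}/8 .
\end{equation}

Consider the potential $\Psi(V)=\EE_\pi[|a|\log(\zeta^2+\|w_\perp\|^2)]$. Its values lie in an interval of length $\log(2/\zeta^2)=O(k\log k)$. Adding a direction $u$ that satisfies \eqref{eq:progress} decreases it by at least
\[
\EE_\pi\Big[|a|\,\frac{(u^Tw_\perp)^2}{\zeta^2+\|w_\perp\|^2}\Big]\ge\frac12u^T\Sigma_Vu\ge k^{-101}/16 .
\]
This cannot happen $n$ times. Hence a run lists $\cF_V$ for some good $V$ with probability at least $(2^{-\poly(k)})^n=2^{-\poly(k)}$. With enough runs, this occurs with probability at least $0.99$.

\paragraph*{A good subspace contains a good network.}
If $V$ is good, then $\|f-\EE[f\mid z]\|_2\lesssim\varepsilon_k$. Moreover,
\[
\EE[f\mid z]=c+\EE_{\pi}\EE_G\big[a\,\sigma(w^Tz+b+\|w_\perp\|G)\big].
\]
So $\EE[f\mid z]-\EE f$ is an average of centered neurons with inner weights in $V$, each of $L^2$ norm at most one. Sampling $k^3$ of them gives a mean squared error of at most $k^{-3}$. We normalize their inner weights and clip their biases to $[-k,k]$, which changes each centered neuron by $O(e^{-k^2/4})$ in $L^2$. The result has the form \eqref{eq:candidates}. Thus $\cF_V$ contains a network within $O(\varepsilon_k)$ of $f$.

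The squared loss of a candidate $h$ is $\|h-f\|_2^2+\varsigma^2$. By Chebyshev's inequality and a union bound, $2^{\poly(k)}$ samples determine all these losses to accuracy $k^{-3}$ with probability at least $0.99$. This proves the theorem for Gaussian inputs.

\paragraph*{Spherical inputs.}
Replace each input $x$ by $\tilde x=Rx$, where $dR^2$ is an independent $\chi^2_d$ variable. Then $\tilde x$ is standard Gaussian, and $\|w^T(x-\tilde x)\|_4\lesssim d^{-1/2}$ for unit $w$. This is at most $\zeta$ when $d\ge k^{Ck}$. By \eqref{eq:perturb}, $\|g(x)-g(\tilde x)\|_4\le2\zeta^{1/6}$ for all $g\in\cN$. Consequently, $\EE[y^i\mid\tilde x]$ is within $O(\zeta^{1/6})$ of $f(\tilde x)^i+(i-1)\varsigma^2$ in $L^2$, which suffices for \eqref{eq:estimate}. The same bound shows that the Gaussian and spherical distances between $f$ and any candidate differ by $O(\zeta^{1/6})$. The rest of the proof is unchanged.

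\paragraph*{Statistical queries.}
The samples are used only to estimate $2^{\poly(k)}d^{O(k)}$ expectations. The second moments of the integrands and the inverse accuracies obey a bound of the same form. Clipping an integrand $\phi$ at level $t$ changes its mean by at most $\EE\phi^2/t$. After clipping, rescaling, and averaging over $R$ in the spherical case, each estimate is one statistical query. \qed

\section{Lower bounds}\label{sec:lower}

In this section, $\rho$ is either input distribution, and $\gamma$ is the density of $w^Tx$ for a unit vector $w$. Both lower bounds use the spectrum of the kernel $\EE_w[F(w^Tx)F(w^Tx')]$, where $w$ is uniform on $\bS^{d-1}$.

\begin{lemma}\label{lem:spectral}
Let $d\ge2j$, and let $F\in L^2(\gamma)$ be orthogonal to the polynomials of degree less than $j$. Then, for every $g\in L^2(\rho)$,
\[
\EE_w\langle g,F(w^T\cdot)\rangle^2\le(2j/d)^{j/2}\,\|F\|_2^2\,\|g\|_2^2 .
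\]
\end{lemma}

\begin{proof}
We have to bound the largest eigenvalue of the kernel. In the Gaussian case, \eqref{eq:mehler} bounds its squared Hilbert--Schmidt norm by $\|F\|_2^4\,\EE(w^Tw')^{2j}\le\|F\|_2^4(2j/d)^j$. In the spherical case, the Funk--Hecke formula gives the eigenvalues $F_l^2/N(d,l)$ for $l\ge j$. Here $F_l$ are the coefficients of $F$ in the orthonormal polynomials of $\gamma$, and $N(d,l)\ge N(d,j)\ge(d/2j)^j$ is the dimension of the spherical harmonics of degree $l$.
\end{proof}

\subsection{Linear methods}

\begin{proposition}\label{pro:linear}
For every $k\ge1$ and all sufficiently large $d$, we have $\omega_{d^k}(\cN)\gtrsim k^{-\alpha-1/2}$.
\end{proposition}

\begin{proof}
Project the neurons $\sigma(w^Tx)$ and the $d^k$ features onto the orthogonal complement of the polynomials of degree at most $2k$. This does not increase distances. A neuron becomes $F(w^Tx)$, where $F$ is the part of $\sigma$ of degree above $2k$. Apply Lemma~\ref{lem:spectral} with $j=2k+1$ to an orthonormal basis of the projected features. The squared error, averaged over $w$, is at least
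\[
\|F\|_2^2\Big(1-d^k\big((4k+2)/d\big)^{k+1/2}\Big)\ge\tfrac12\|F\|_2^2
\]
for large $d$. For the Gaussian and $l>\alpha$, integration by parts shows that the $l$-th squared normalized Hermite coefficient of $\sigma$ is $\He_{l-\alpha-1}(0)^2/(2\pi\,l!)$. This is of order $l^{-\alpha-3/2}$ when $l-\alpha$ is odd. Hence $\|F\|_2^2\sim k^{-\alpha-1/2}$. For the sphere, $\|F\|_2^2$ converges to its Gaussian value as $d\to\infty$.
\end{proof}

\subsection{Statistical query algorithms}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $k\ge1$ and all sufficiently large $d$. Let the noise be standard Gaussian and independent of $x$. Consider any algorithm that makes at most $d^k$ statistical queries of tolerance $d^{-k}$. There are a target $f\in\cN$ with values in $[0,1]$ and a valid oracle such that, with probability at least $0.9$, the output $h$ satisfies
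\[
\|h-f\|^2_{L^2(\rho)}\ge c\,k^{-\alpha-2}.
\]
\end{theorem}

The hard functions are those suggested by Section~\ref{sec:general}: waves of period about $k^{-1/2}$ that extend over a distance of about $\sqrt k$.

\begin{lemma}\label{lem:hard}
For every $k\ge1$ and all sufficiently large $d$, there is $F:\RR\to[0,1]$ such that $F(w^T\cdot)\in\cN$ for all unit $w$, and, for $t\sim\gamma$,
\[
\Var F(t)\gtrsim k^{-\alpha-2},\qquad\EE[P(t)\mid F(t)]=\EE P(t)\quad\text{for all polynomials } P \text{ of degree at most } k .
\]
\end{lemma}

The construction is in Appendix~\ref{app:hard}.

\paragraph*{Proof of Theorem \ref{thm:lower}}
Take $F$ from Lemma~\ref{lem:hard} with $8k$ in place of $k$, and let $f_w(x)=F(w^Tx)$ for a uniformly random $w$. Let $\PP_w$ be the resulting law of $(x,y)$, and let $\PP_0$ be the product of its marginals, which does not depend on $w$. With $p$ the standard normal density,
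\[
\frac{\dd\PP_w}{\dd\PP_0}(x,y)=1+L_y(w^Tx),\qquad L_y(t)=\frac{p(y-F(t))}{\EE_{t'\sim\gamma}\,p(y-F(t'))}-1 .
\]
For each $y$, $L_y$ is a mean-zero function of $F$. It is therefore orthogonal to the polynomials of degree at most $8k$. By Jensen's inequality, $\EE_y\|L_y\|_2^2\le\EE e^{(F(t)-F(t'))^2}-1\le2$. Put $\kappa=((16k+2)/d)^{4k+1/2}$. For any query $\phi$, Lemma~\ref{lem:spectral} gives
\[
\EE_w\big(\EE_{\PP_w}\phi-\EE_{\PP_0}\phi\big)^2\le\EE_y\EE_w\langle\phi(\cdot,y),L_y(w^T\cdot)\rangle^2\le2\kappa .
\]
Let the oracle answer $\EE_{\PP_0}\phi$ whenever this is valid. Fix the random bits of the algorithm, and consider the queries and the output $h$ produced by these answers. All the answers are valid, except with probability $2\kappa d^{3k}=o(1)$ over $w$.

This $h$ does not depend on $w$, and we may clip it to $[0,1]$. Let $e_w=(f_w-\EE f_w)/\sqrt{\Var F}$. Then
\[
\|h-f_w\|_2\ge\langle f_w-h,e_w\rangle=\sqrt{\Var F}-\langle h,e_w\rangle,
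\]
and $\EE_w\langle h,e_w\rangle^2\le\kappa$ by Lemma~\ref{lem:spectral}. So $\|h-f_w\|_2^2\ge\frac14\Var F$ with probability $1-o(1)$ over $w$ and the random bits. Fixing a suitable $w$ completes the proof. \qed

\section{Conclusion}

We have determined, up to logarithmic factors in the exponent, the SQ complexity of learning two-layer step and ReLU networks of bounded norm to a fixed accuracy. It is far below the number of features that any linear method needs. The gain comes from the low-degree moments of $y^2$, which locate oscillations of the target that are too fast for a polynomial to fit.

Several questions remain. The bounds differ by the factor $\log^{\alpha+1}k$, and the lower bound is specific to the SQ model. Because of the overhead $2^{\poly(k)}$, our algorithm is meant for a fixed or slowly decreasing error. We do not know whether this overhead can be removed, or whether gradient-based training attains the same exponents.

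\appendix

\section{Missing proofs of Section \ref{sec:general}}\label{app:transfer}

\paragraph*{Proof of Lemma \ref{lem:transfer}}
Let $E_m(z)=\sum_{l\le m}z^l/l!$. Comparing power series gives
\begin{equation}\label{eq:taylor}
|e^z-E_m(z)|\le2^{-m}e^{2|z|},\qquad|E_m(z)|\le\min\big(e^{|z|},\,2^me^{|z|/2}\big).
\end{equation}
For a complex vector $\lambda$, put
\[
z_1=\ii\lambda^Tv,\qquad z_2=\frac{1-\delta^2}{2}\,\lambda^TP_U\lambda .
\]
In orthonormal coordinates of $U$, the product $E_{15k}(z_1)E_k(z_2)$ is a real polynomial in $\ii\lambda$, of degree at most $17k$ and with constant term one. Define $Q$ by replacing each monomial $(\ii\lambda)^\beta$ by $\He_\beta(x)$.

The absolute values of the coefficients of degree $j$ sum to at most the coefficient of $t^j$ in $\exp(k^3t+k^5t^2/2)$, because $\dim U\le k^5$ and the $\ell^1$ norm of $v$ is at most $k^3$. Evaluating at $t=k^{-3}$ bounds this coefficient by $e^2k^{3j}$. Hence $\|Q_j\|_2\le e^2k^{3j}\sqrt{j!}\le e^2k^{4j}$.

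Let $\tau$ be the signed measure $\nu_v-Q\cdot N(0,I)$. By \eqref{eq:hermite}, its Fourier transform is
\[
\hat\tau(\lambda)=e^{-\lambda^TS^2\lambda/2}\,(I_1+I_2),
\]
where
\[
I_1=e^{z_1}\big(1-e^{-z_2}E_k(z_2)\big),\qquad I_2=\big(e^{z_1}-E_{15k}(z_1)\big)e^{-z_2}E_k(z_2).
\]
Write $\lambda=p+\ii q$ with real $p,q$ and $\|q\|\le1/k$. Put $r=\|P_U\lambda\|$ and $t=(1-\delta^2)r^2/2$. For large $k$, we have $r^2/4\le t\le r^2/2$ and
\[
|z_1|\le r\sqrt k,\quad|e^{z_1}|\le2,\quad|z_2|\le t,\quad|e^{-z_2}|\le2e^{-t},\quad|e^{-\lambda^TS^2\lambda/2}|\le2e^{-\delta^2\|p\|^2/2}.
\]
By \eqref{eq:taylor},
\[
|I_2|\le2\cdot2^{-14k}e^{2r\sqrt k-r^2/8}\le2\cdot2^{-14k}e^{8k}\le2e^{-k},\qquad|I_1|\le\min\big(6,\ 4\cdot2^{-k}e^{t}\big).
\]
If $r^2\le k$, then $|I_1|\le4e^{-k/6}$. If $r^2>k$, then $\|p\|^2\ge k-1$, so that $e^{-\delta^2\|p\|^2/4}\lesssim k^{-20}$. In both cases,
\[
|\hat\tau(p+\ii q)|\lesssim k^{-20}e^{-\delta^2\|p\|^2/4}.
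\]
The marginal of $\tau$ on $W$ has Fourier transform $\hat\tau|_W$, which is entire. To compute its density at $u\in W\setminus\{0\}$, shift the contour in the inversion formula by $q=-u/(k\|u\|)$. Since $\dim W\le2$, the density has absolute value
\[
\lesssim k^{-20}\delta^{-2}e^{-\|u\|/k}\le k^{-19}e^{-\|u\|/k}.
\]
Finally, $\int_W(1+\|u\|)^2e^{-\|u\|/k}\dd u\lesssim k^4$, which gives $|\int g\dd\tau|\lesssim k^{-15}$. \qed

\section{Missing proofs of Section \ref{sec:learning}}\label{app:contraction}

\paragraph*{Proof of Lemma \ref{lem:contraction}}
Assume that $\|T\|=1$, and let $L=\theta^{-4}$ and $D=\dim U\ge1$. Decompose $T=\sum_{m=0}^jT_m$ orthogonally, where $T_m$ has exactly $m$ factors in $U$ and the others in $U^\perp$. Put $p_m=L^m\|T_m\|^2$. Then
\[
p_j\ge L^j\theta^{2j}=L^{j/2}\ge\sum_{m<j/2}p_m,\qquad\text{and hence}\qquad\sum_m\frac mj\,p_m\ge\frac14\sum_mp_m .
\]
Let $\PP'$ be the law under which the $g_l$ have covariance $LP_U+P_{U^\perp}$. By the symmetry of $T$,
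\[
\EE'\|P_UY\|^2=\frac1L\sum_m\frac mj\,p_m,\qquad\EE'\|Y\|^2\le\sum_mp_m .
\]
So $\EE'\|P_UY\|^2\ge\EE'\|Y\|^2/(4L)$. If $\mathcal E$ denotes the event in the lemma, it follows that
\[
\EE'\big[\|Y\|^21_{\mathcal E}\big]\ge\frac1{8L}\,\EE'\|Y\|^2>0 .
\]
A centered Gaussian vector $Z$ satisfies $\EE\|Z\|^4\le3(\EE\|Z\|^2)^2$. Applying this to each $g_l$ in turn gives $\EE'\|Y\|^4\le3^j(\EE'\|Y\|^2)^2$. By the Cauchy--Schwarz inequality, $\PP'(\mathcal E)\ge p:=3^{-j}(8L)^{-2}$.

It remains to change the measure. Let $X=\sum_l\|P_Ug_l\|^2$. We have $\dd\PP'/\dd\PP\le e^{X/2}$ and $\EE'e^{X/(4L)}\le2^{jD/2}$. For $t=4L(jD+\log(2/p))$, Markov's inequality gives $\PP'(X>t)\le p/2$. Therefore,
\[
\PP(\mathcal E)\ge e^{-t/2}\,p/2\ge\exp(-CjL^2D). \eqno\qed
\]

\section{Missing proofs of Section \ref{sec:lower}}\label{app:hard}

\paragraph*{Proof of Lemma \ref{lem:hard}}
Let $L$ be a large absolute integer, $h=1/(L\sqrt k)$, and $N=L^2k$. The constants $C_1,C_2,C_3$ below do not depend on $L$. For $r\in[h/8,h/4]$, we look for sets
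\[
A_r=\bigcup_{|m|\le N}\big[mh-r,\ mh+r+\Delta_m(r)\big]
\]
with small corrections $\Delta_m$ such that
\begin{equation}\label{eq:design}
\int_{A_r}P\gamma=\frac{2r}{h}\int_\RR P\gamma\qquad\text{for all polynomials } P \text{ of degree at most } k .
\end{equation}
Only the corrections with $m=Ll$, $0\le l\le k$, will be nonzero. The corresponding intervals are centered at $t_l=l/\sqrt k$.

\emph{The error before correction.} First let $\gamma$ be Gaussian, and allow $r$ to be complex with $|r|<h$. Let $P_0,\dots,P_k$ be the Lagrange polynomials for the nodes $t_0,\dots,t_k$. Then
\[
|P_l(z)|\le\frac{(\sqrt k|z|+k)^k}{l!\,(k-l)!}\le(2e)^ke^{\sqrt k|z|}.
\]
Thus the entire functions $\psi_l(z)=P_l(z-r)\gamma(z)$ satisfy
\begin{equation}\label{eq:psi}
|\psi_l(z)|\le e^{C_1k}e^{-(\operatorname{Re}z)^2/4}\qquad\text{for }|\operatorname{Im}z|\le2\sqrt k .
\end{equation}
For complex $u$ with $|u|\le h$, the Poisson summation formula gives
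\[
h\sum_{m\in\mathbb Z}\psi_l(mh+u)-\int_\RR\psi_l=\sum_{m\ne0}\int_\RR\psi_l(t+u)e^{-2\pi\ii mt/h}\dd t .
\]
Shifting each contour by $\pm\ii\sqrt k$ bounds the right-hand side by $O(e^{C_1k-2\pi Lk})$. By \eqref{eq:psi}, the terms with $|m|>N$ on the left contribute $O(e^{C_1k-(L\sqrt k-2)^2/4})$. Hence, for large $L$,
\[
e_l(r):=\int_{-r}^r\sum_{|m|\le N}\psi_l(mh+u)\dd u-\frac{2r}{h}\int_\RR\psi_l\qquad\text{satisfies}\qquad|e_l(r)|\le e^{(C_2-L)k}.
\]

\emph{The correction.} The polynomials $P_l(\cdot-r)$ form a basis, and $\psi_l(t_{l'}+r)=0$ for $l'\ne l$. So \eqref{eq:design} amounts to the system
\begin{equation}\label{eq:fixed}
\Delta_{Ll}=-\frac{1}{\gamma(t_l+r)}\Big(e_l(r)+\sum_{l'=0}^k\int_0^{\Delta_{Ll'}}\big[\psi_l(t_{l'}+r+u)-\psi_l(t_{l'}+r)\big]\dd u\Big),\qquad0\le l\le k .
\end{equation}
Consider the polydisc $\max_l|\Delta_{Ll}|\le e^{-Lk/2}$. We have $|\gamma(t_l+r)|\ge e^{-O(k)}$, while \eqref{eq:psi} and Cauchy's estimate bound $\psi_l'$ by $e^{C_1k}$ near the nodes. Therefore, the right-hand side of \eqref{eq:fixed} has size at most $e^{(C_3-L)k}$ at $\Delta=0$, and has Lipschitz constant at most $e^{(C_3-L/2)k}$ on the polydisc. For large $L$, it is a contraction of the polydisc. Its fixed point is holomorphic in $|r|<h$ and real for real $r$. We also take $L$ so large that $e^{-Lk/2}\le h/8$. Cauchy's estimates then give
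\begin{equation}\label{eq:delta}
|\Delta_m|\le h/8,\qquad|\Delta_m'|\le1/4,\qquad|\Delta_m''|\le1/h\qquad\text{on }[h/8,h/4].
\end{equation}

For the sphere, $\gamma(z)$ is proportional to $(1-z^2/d)^{(d-3)/2}$. As $d\to\infty$, it converges to the Gaussian density uniformly on compact subsets of $\mathbb C$, and its moments converge too. The system \eqref{eq:fixed} involves only the values of $\gamma$ on a fixed compact set and its first $k$ moments. So, for large $d$, it is again a contraction, and \eqref{eq:design} and \eqref{eq:delta} still hold.

\emph{The hard functions.} By \eqref{eq:delta}, the intervals in $A_r$ are disjoint and increase with $r$. By \eqref{eq:design}, $A_r$ has probability $2r/h$.

For $\alpha=0$, let $F_0=1_{A_{h/4}}$. Up to a null set, it is a signed sum of $4N+2=O(k)$ steps, and its variance is $1/4$.

For $\alpha=1$, let $F_1=\frac8h\int_{h/8}^{h/4}1_{A_r}\dd r$. It equals one with probability $1/4$ and zero with probability $1/2$, so its variance is at least $1/8$. It is continuous and compactly supported. Its slope is $8/h$ on the rising ramps, $-8/(h(1+\Delta_m'(r)))$ on the falling ramps, and zero elsewhere. By \eqref{eq:delta}, $F_1'$ has total variation $O(N/h)=O(k^{3/2})$, and $F_1(t)=\int\sigma(t-b)\dd F_1'(b)$.

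In both cases, $F=c\,k^{-1-\alpha/2}F_\alpha$ defines members of $\cN$ for a small absolute constant $c>0$, and $\Var F\gtrsim k^{-\alpha-2}$. Every nontrivial set $\{F\ge s\}$ is one of the $A_r$. These sets generate the $\sigma$-algebra of $F$ and are closed under intersection, so \eqref{eq:design} gives $\EE[P\mid F]=\EE P$. \qed

\end{document}
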